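\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\Delta}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Ham}{Ham}

\begin{document}

\title{Softmax Attention Can Simulate the Deepest Dip, but No Sum of Dips}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
First Passage Attention (FPA) penalises a key by the deepest later dip of a scalar field below its level, whereas Selective Attention can add the dips up.
The known comparisons between these rules concern the weights of one head.
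We compare the functions that whole decoders compute, and we find a dichotomy.
Every commutative, associative, monotone and scale-invariant way to accumulate dips is an $\ell_\alpha$ sum with $0<\alpha\le\infty$.
For $\alpha=\infty$, which is FPA, four softmax layers simulate a head with polylogarithmic overhead.
For every finite $\alpha$, one head of dimension two on $n$ tokens computes a bit that no FPA, forget-gate or softmax decoder with $L$ layers and size $n^{c/L^2}$ predicts noticeably better than chance, where $c>0$ is an absolute constant.
No constant depth therefore suffices at subpolynomial size, and polylogarithmic size requires $\Omega(\sqrt{\log n/\log\log n})$ layers.
The same separation holds for one layer of Selective Attention and for one head of Dynamic Context Pruning.
The lower bounds are unconditional, and they allow arbitrary feed-forward maps and an exactly evaluated softmax.
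\end{abstract}

\section{Introduction}
\label{sec:1}

A causal Transformer writes each key once and never revises it \citep{vaswani}.
When a later token makes an earlier one obsolete, the model has to record this elsewhere and allow for it in every subsequent lookup.
Several attention mechanisms remove the detour by letting the tokens between a key and a query lower the logit of the key.

In the Forgetting Transformer (FoX) a token lowers all earlier logits by the same amount \citep{lin}.
In Selective Attention \citep{leviathan} and Dynamic Context Pruning (DCP) \citep{anagnostidis} it treats every key separately.
First Passage Attention (FPA) lies between these designs \citep{liu}.
It gives each position a scalar field and each key a level, and it charges the key for the deepest later dip of the field below that level.
Charging for the sum of the same dips gives a special case of Selective Attention.
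\citet{liu} shows that the maximum is cheaper to compute than Selective Attention, and that one FPA head produces attention patterns that certain additive heads cannot.
These results constrain the weights of one head, and they leave two questions open.
Can additional layers make up for the choice of rule, and does the cheaper rule lose anything?

We answer both questions for every scale-invariant rule of accumulation.
\textbf{The maximum is the only rule that a small softmax decoder of constant depth can simulate.}
Four softmax layers replace an FPA head.
Under any other rule, with the same scalar field and levels, a single head is out of reach of small decoders of every constant depth, even if all their heads are FPA heads and even on average over inputs.
The same holds for Selective Attention and DCP.
To our knowledge, neither mechanism was previously known to compute anything that a few more softmax layers cannot.

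Two dips already show the reason.
Place them at the heights $m-y$ and $m+y$ with $0\le y\le\omega$.
Their maximum below a level $\psi$ changes with $y$ for every $\psi>m$.
Their sum does not depend on $y$ unless $|\psi-m|<\omega$.
A sum can thus edit one interval of levels and leave the others alone.
Edits of nested intervals let one head follow arbitrarily many pointers through a tree, whereas we prove that an FPA decoder follows only one pointer of this tree per layer.
For a general exponent we replace the pair of dips by the vertices of a rotating regular polygon.

\section{Accumulating Dips}
\label{sec:2}

This section defines the rules and the decoders that we compare.
We write $[k]=\{0,\dots,k-1\}$ and $(x)_+=\max(0,x)$, we number positions from~$0$, and $\log$ has base two.

\paragraph{Definition.}
A head has queries, keys and values $q_t,k_t,v_t\in\R^d$ and three scalars $\delta_t,g_t,h_t$ at every position.
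As in \citet{liu}, they give a walk $W_t=\sum_{u\le t}\delta_u$, a field $\phi_t=W_t+g_t$ and a level $\psi_t=W_t+h_t$.
The dip of position~$u$ below key~$s$ is $(\psi_s-\phi_u)_+$.

\begin{definition}[Rule]
\label{def:rule}
A rule is a commutative and associative operation $\oplus$ on $[0,\infty)$ that has the identity~$0$, does not decrease in either argument, and satisfies $(cx)\oplus(cy)=c(x\oplus y)$ for all $c>0$.
\end{definition}

A rule keeps one running penalty per key, which depends neither on the order of the dips nor on the unit of the field.
With a strength $\beta>0$ it defines the logits
\begin{equation}
  \ell_{ts}=\langle q_t,k_s\rangle-\beta\bigoplus_{s<u\le t}(\psi_s-\phi_u)_+
  \label{eq:1}
\end{equation}
and the outputs $\sum_{s\le t}e^{\ell_{ts}}v_s\big/\sum_{s\le t}e^{\ell_{ts}}$.
We absorb the customary factor $1/\sqrt d$ into the queries.

\begin{proposition}[\citealp{bohnenblust}]
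\label{prop:rules}
The rules are $x\oplus y=(x^\alpha+y^\alpha)^{1/\alpha}$ for $0<\alpha<\infty$ and $x\oplus y=\max(x,y)$, which we count as $\alpha=\infty$.
\end{proposition}

The \emph{$\alpha$-head} is the map from the tokens $x_t=(q_t,k_t,v_t,\delta_t,g_t,h_t)$ to the outputs under the rule with exponent~$\alpha$ and $\beta=1$.
Other strengths amount to rescaling the three scalars.
The $\infty$-head is FPA, and the $1$-head is the sum of dips that \citet{liu} uses as an ablation.

\paragraph{Decoders.}
A number of \emph{precision~$p$} is a multiple of $2^{-p}$ in $[-2^p,2^p]$.

\begin{definition}[FPA decoder]
\label{def:decoder}
An FPA decoder for length~$n$ has $L$ layers, each with $H$ heads of dimension~$d$, and a precision $p\ge1$.
The initial state of position~$t$ is the pair $(t,x_t)$.
Each head obtains real vectors $q_t,k_t,v_t$ and scalars $\delta_t,g_t,h_t$ of precision~$p$ by arbitrary functions of the current state of~$t$.
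Its logits are those of \eqref{eq:1} with the maximum and any strength, plus any fixed positional bias $\rho(t,s)$.
The outputs are evaluated exactly, rounded coordinatewise to the nearest number of precision~$p$ (ties downwards), and appended to the state.
The result at a position is an arbitrary function of its final state.
The \emph{size} of the decoder is $S=Hd(p+\log n)$.
A \emph{softmax decoder} has $\delta=g=h=0$ and $\rho=0$.
\end{definition}

The arbitrary functions cover residual connections, normalisation, rotary embeddings and feed-forward networks of any size.
FoX is the case $g=h=0$ and $\delta\le0$ \citep[Proposition~2.2]{liu}.
Our lower bound uses only the following property of the logits.

\begin{proposition}[Summaries]
\label{prop:summary}
Fix a head of an FPA decoder.
(a)~The logit $\ell_{ts}$ depends only on the states at the positions $s,\dots,t$.
(b)~For every interval $J$ of positions there is a function of the states on~$J$, the summary of~$J$, with $O(p+\log n)$ bits and the following property.
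Whenever $s<\min J$ and $t>\max J$, the logit $\ell_{ts}$ depends on the states on~$J$ only through the summary.
\end{proposition}

Short summaries are also what makes the blocked kernel of FPA fast \citep[Proposition~2.4]{liu}.

\section{Theory}
\label{sec:3}

We state the dichotomy, then the two results behind its negative half, and then its consequences for published mechanisms.
Appendix~\ref{app:A} contains the proofs.

\subsection{The maximum against every other rule}
\label{sec:3.1}

\begin{theorem}[Dichotomy]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $P=p+\lceil\log(nd)\rceil$.
A softmax decoder with four layers and size $O(dP^3)$ computes every output coordinate of the $\infty$-head within $2^{-p}$, on all inputs of length~$n$, dimension~$d$ and precision~$p$.
\item[(b)] For every $0<\alpha<\infty$ there is a constant $C$ with the following property.
For all $n\ge C$ and $1\le L\le\sqrt{(\log n)/12}$ there is a distribution on inputs of length~$n$, dimension~$2$ and precision $\lceil C\log n\rceil$ on which the first coordinate of the last output of the $\alpha$-head always lies within $1/n$ of a bit.
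Every FPA decoder with at most $L$ layers and size~$S$ predicts this bit with probability at most
\begin{equation}
  \frac12+C\,L^2S\,n^{-1/(24L^2)}.
  \label{eq:2}
\end{equation}
\end{enumerate}
\end{theorem}

In part~(b) the head, its dimension and its precision do not depend on~$L$.
One fixed operation is therefore beyond all decoders of constant depth and size $n^{o(1)}$.
More precisely, $L^2\le\log n\le S$ shows that \eqref{eq:2} is at most $\frac12+C/S$ whenever
\[
  L\le\sqrt{\frac{\log n}{72\log S}}.
\]
A decoder of polylogarithmic size thus needs $\Omega(\sqrt{\log n/\log\log n})$ layers to approximate the $\alpha$-head within $1/3$.
This holds for every fixed finite exponent, however large, and the requirement drops to four layers at $\alpha=\infty$.

The theorem reverses the picture for single heads.
\citet[Proposition~3.5]{liu} gives targets that one FPA head fits and that additive heads reading only the tokens do not.
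By part~(a), any such advantage of an FPA head is made up by four ordinary layers, which a model with additive selection also has at its disposal.
By part~(b), the advantage of the sum is not made up by any constant number of FPA layers.

\subsection{One pointer per layer, or all pointers at once}
\label{sec:3.2}

Fix integers $L\ge1$ and $\kappa\ge2$, and put $\lambda=\kappa^2$ and $A=\lambda^L$.
The addresses of depth~$j$ form the set $D_j$, where
\[
  D_0=[\lambda],\qquad D_{j+1}=D_j\times[A]\times[\lambda].
\]
The addresses of depth~$L$ are the leaves.
A \emph{guided tree} consists of pointer tables $z_j\colon D_j\to[A]$ for $j<L$, a label table $z_L\colon D_L\to\{0,1\}$ and a guide $\gamma=(\gamma_0,\dots,\gamma_L)\in[\lambda]^{L+1}$.
Its path is
\[
  e_0=\gamma_0,\qquad e_{j+1}=\bigl(e_j,\ z_j(e_j),\ \gamma_{j+1}\bigr),
\]
and its answer is $z_L(e_L)$.
This is a tree version of the sequential composition task of \citet{chen}.

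A \emph{layout with $r$ tokens per pointer} writes a guided tree as blocks $L,L-1,\dots,0$, in this order, followed by one token that depends only on~$\gamma$.
Block~$j$ depends only on $z_j$, through any encoding.
It has $r|D_j|$ tokens for $j<L$, and block~$L$ has any fixed length.

\begin{theorem}[FPA decoders]
\label{thm:lower}
Consider any layout with $r$ tokens per pointer and length $n\ge A\lambda$.
An FPA decoder with at most $L$ layers and size~$S$ returns the answer of a uniformly random guided tree with probability at most $\frac12+O\bigl(\sqrt{L^3rS/\kappa}\bigr)$, where the implied constant is absolute.
\end{theorem}

The last token can find the answer by $L+1$ successive lookups, so the theorem says that not one of them can be saved.
Informally, a block cannot do the next lookup in advance because it does not see the guide, and its field cannot help because the summary is too short.
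The bound degrades with~$r$.
In particular, a layout that spends one token on each of the $A$ possible values of a pointer would be useless.

\begin{proposition}[One head]
\label{prop:head}
Fix $0<\alpha<\infty$, let $n$ be large enough in terms of~$\alpha$, and let $1\le L\le\sqrt{(\log n)/12}$ and $\kappa=\lfloor n^{1/(12L^2)}\rfloor$.
There is a layout of length~$n$ on which the last output of the $\alpha$-head gives the answer of every guided tree within $1/n$.
It has dimension~$2$, zero increments, precision $O_\alpha(\log n)$ and $O_\alpha(\log n)$ tokens per pointer.
\end{proposition}

The leaves serve as keys, and their levels are in lexicographic order.
A pointer with value~$a$ penalises the leaves in its own subtree that continue with a value larger than~$a$.
Its dips also reach all higher leaves outside the subtree, but the polygon makes this side effect almost independent of~$a$, so that these keys can cancel it in advance.
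The highest unpenalised leaf that agrees with the guide is the end of the path.

\subsection{Selective Attention and context pruning}
\label{sec:3.3}

Selective Attention takes the queries $q'$ and keys $k'$ of one head and subtracts $\sum_{s<u<t}\langle q'_u,k'_s\rangle_+$ from the logits of all heads of the layer, except at the first key \citep{leviathan}.
At inference, DCP removes key~$s$ as soon as $\langle q'_u,k'_s\rangle+\beta_0<0$ for some $s<u\le t$, where $q'$ and $k'$ are interaction vectors and $\beta_0$ is a learned scalar \citep{anagnostidis}.
Below, the tokens carry $q'$ and $k'$ as further coordinates.

\begin{proposition}[Published mechanisms]
\label{prop:published}
The conclusion of Theorem~\ref{thm:main}(b), with an absolute constant~$C$ in \eqref{eq:2}, holds for each of the following in place of the $\alpha$-head.
\begin{enumerate}
\item[(a)] One layer of Selective Attention with two heads of dimension~$2$, on inputs of precision $O(\log n)$.
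\item[(b)] One layer of Selective Attention with two heads of dimension $O(\log n)$, on integer inputs of magnitude $O(\log^3n)$.
\item[(c)] One DCP head of dimension~$2$ with interaction dimension~$2$, on inputs of precision $O(\log n)$.
\end{enumerate}
\end{proposition}

Part~(b) shows that the separation does not depend on polynomially large logits, and part~(c) shows that it persists when keys are removed outright.
The proof of Theorem~\ref{thm:lower} applies to any logits that satisfy Proposition~\ref{prop:summary}.
Hence no other bias with short summaries can recover the power of these two mechanisms at constant depth either.

\section{Related Work}
\label{sec:4}

\paragraph{Path-dependent biases.}
The field, the levels and the contrast between the deepest dip and the sum of dips are due to \citet{liu}.
That paper singles out the maximum by its invariance to the duration of a dip, and it proves lower bounds on the dimension of single heads.
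It also notes that Selective Attention and DCP can reproduce the sets of keys that FPA leaves unpenalised.
Theorem~\ref{thm:main} singles out the maximum by its complexity, and Proposition~\ref{prop:published} shows that FPA cannot reproduce these mechanisms in return.

\paragraph{Expressivity.}
Communication arguments give lower bounds for one attention layer \citep{sanford}.
The closest work to Theorem~\ref{thm:lower} is that of \citet{chen}, who proved the first unconditional bound for decoders with several layers, namely size $n^{2^{-4L}}$ for sequential composition in the worst case.
We take from them the order of the tables, the guide in the last token, and the plan of growing a small family of indistinguishable suffixes by one table per layer.
We choose the family by resampling, which gives an average-case bound with an exponent of order $1/L^2$, and we add the treatment of the bias and of the exact softmax.
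Recent separations place restricted models below full attention, namely sparse attention \citep{ding} and looped models with a frozen cache \citep{xie}.
In our separation full attention is on the weaker side.

\paragraph{Techniques.}
Pointer jumping in trees is a standard hard problem \citep{viola}, and its encoding by nested intervals appears in streaming lower bounds for the median \citep{chakrabarti}.
Conditionally independent copies are a common device in information theory \citep{zhang}.
\citet{kozachinskiy} handles exact arithmetic in one layer by treating the partial sums of the softmax as real parameters, as we do in Lemma~\ref{lem:record}.
The cancellation on the polygon is the exponential convergence of the periodic trapezoidal rule \citep{trefethen}.
The simulation in Theorem~\ref{thm:main}(a) adapts the logarithmic method for dynamic data structures \citep{bentley,overmars}.

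\section{Limitations and Conclusion}
\label{sec:5}

\paragraph{Limitations.}
The results are asymptotic, and they concern what causal models can represent, not what training finds.
The tokens are numerical vectors, so the vocabulary grows with~$n$, and the simulation uses position-wise maps that do arithmetic at logarithmic precision.
We do not classify rules that lack scale invariance.
We also give no upper bound on the depth that a small softmax decoder needs for finite~$\alpha$, and it may be far larger than our lower bound.

\paragraph{Conclusion.}
The choice between the deepest dip and a sum of dips changes what a decoder of constant depth can compute.
The deepest dip saves at most a constant number of layers and a polylogarithmic factor in size per head.
Every other scale-invariant rule, as well as Selective Attention and DCP, lets one layer do what no constant number of small FPA, FoX or softmax layers can.

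\appendix
\section{Proofs}
\label{app:A}

\subsection{Proof of Proposition~\ref{prop:rules}}

The listed operations are rules.
For the converse we include the classical argument.
Let $c_m=1\oplus\dots\oplus1$ with $m$ terms.
The sequence does not decrease, and associativity and scaling give $c_{mk}=c_mc_k$.
Comparing $m^k$ with the neighbouring powers of two and letting $k\to\infty$ gives $c_m=m^\eta$ with $\eta=\log c_2\ge0$.

If $\eta=0$ and $x\le y$, then $y=0\oplus y\le x\oplus y\le y\oplus y=y$, so the rule is the maximum.
If $\eta>0$, then $a^\eta\oplus b^\eta=(a+b)^\eta$ holds for positive integers $a$ and~$b$.
It extends to positive rationals by scaling and to positive reals by monotonicity.
This is the rule with $\alpha=1/\eta$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:summary}}

For $s<u$ we have $\phi_u-\psi_s=\sum_{s<w\le u}\delta_w+g_u-h_s$, which gives~(a).
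For~(b), let the summary be the pair
\[
  \sum_{w\in J}\delta_w,\qquad \min_{u\in J}\Bigl(g_u+\sum_{w\in J,\ w\le u}\delta_w\Bigr).
\]
Together with the states outside~$J$, the first number determines $\phi_u-\psi_s$ for $u$ after~$J$, and the second determines its minimum over $u\in J$.
Both are multiples of $2^{-p}$ of magnitude at most $(n+1)2^p$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (b).}
Use the layout of Proposition~\ref{prop:head} with a uniformly random guided tree.
Here $r=O_\alpha(\log n)=O_\alpha(S)$, $\kappa\ge\frac12n^{1/(12L^2)}$ and $A\lambda\le n$, so Theorem~\ref{thm:lower} gives \eqref{eq:2}.

\paragraph{Part (a).}
If the query holds an integer $m$ and each key an integer $m_s$, then $-M(m-m_s)^2$ is a dot product of dimension three.
Adding it to the logits \emph{matches} $m$, that is, it suppresses all keys with $m_s\ne m$.
All other terms below have magnitude $2^{O(P)}$.
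For any fixed~$c$, a constant $M=2^{O(P)}$ and a precision $O(P)$ therefore keep the errors from suppressed keys and from rounding below $2^{-cP}$.
Quantities that are known to be multiples of $2^{-p}$ are then recovered exactly.

A dyadic interval has the form $[m2^i,(m+1)2^i)$.
Call a dyadic interval $J$ of positions \emph{ready} at~$t$ if $\max J+|J|\le t$.
Every singleton before~$t$ is ready, so the maximal ready intervals form a partition $\mathcal J_t$ of $\{0,\dots,t-1\}$.
The dyadic parent of $J\in\mathcal J_t$ is not ready, whence $t-3|J|<\max J\le t-|J|$.
So $\mathcal J_t$ has at most two intervals of each length.
For $s\in J\in\mathcal J_t$ put
\[
  \psi_s^J=\min\Bigl(\psi_s,\ \min_{s<u\le\max J}\phi_u\Bigr),\qquad
  \nu_t^J=\min_{\max J<u\le t}\phi_u,
\]
where an empty minimum is $+\infty$.
The logit of the $\infty$-head is then
\begin{equation}
  \ell_{ts}=\langle q_t,k_s\rangle+\min(\psi_s^J,\nu_t^J)-\psi_s.
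  \label{eq:3}
\end{equation}

\emph{Layer 1.}
A uniform head with the values $\delta_u$ returns $W_t/(t+1)$.
Every position now knows its field and level.

\emph{Layer 2.}
For each $i$ with $2^i\le u$, position~$u$ matches the position $s=u-2^i$ and copies $k_s$, $v_s$ and $\psi_s$.
In the same layer it computes minima of the field.
One head finds the minimum over a dyadic interval of length~$2^i$.
It has the values $\phi_w$ and the logits $-M\phi_w$, and it matches $\lfloor w/2^i\rfloor$ with the constant~$M^2$.
Any interval is a union of at most two dyadic intervals of each length, so any range minimum costs $O(\log n)$ heads.
With $O(\log^2n)$ heads, position~$u$ thus obtains $\nu_u^J$ for all $J\in\mathcal J_u$.
For each key $s=u-2^i$ that it copies, it also obtains $\psi_s^J$ for the dyadic interval $J\ni s$ of length~$2^i$, which ends before~$u$.
For $s\in J\in\mathcal J_t$, all data of key~$s$ in \eqref{eq:3} now sit at the position $s+|J|\le t$.

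\emph{Layer 3.}
The fields and levels lie on a grid of $2^{O(P)}$ equally spaced points, which we index by integers.
For $J\in\mathcal J_t$, split the grid points up to $\nu_t^J$ into dyadic intervals, at most one of each length, and do the same for the points above $\nu_t^J$.
For each such interval~$I$, the \emph{cell} $(J,I)$ consists of the keys $s\in J$ with $\psi_s^J\in I$.
The cells partition the keys before~$t$.
Within a cell the minimum in \eqref{eq:3} always takes the same argument, so \eqref{eq:3} is a dot product between data at~$t$ and data at the copy of~$s$.

We reserve a head for each choice of the length of~$J$, one of the two intervals of that length, the length of~$I$, and its side of $\nu_t^J$.
These are $O(P^2)$ heads, and position~$t$ ignores those for which it has no cell.
A head selects the copies of its cell by matching the indices of $J$ and~$I$, where positions without a copy carry the index $-1$.
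Its values are the copied $v_s$ together with its own key vector.
Position~$t$ thereby learns the softmax average of the values in the cell, and it learns the mean logit $\mu$ of the head within~$1$.
The cell is empty exactly when $\mu<-M/2$, with a wide margin, and it is then discarded.
Otherwise let $Z$ be the sum of $e^{\ell_{ts}}$ over the cell.
Up to the negligible error, $\ln Z-\mu$ is the entropy in nats of the attention weights, so it lies in $[0,\ln n]$.

\emph{Layer 4.}
Position~$0$ holds no copy.
We repeat every head, but we give position~$0$ the estimate $\hat\mu$ of $\mu$ as its logit, and we use the indicator of position~$0$ as the value.
The output is $e^{\hat\mu}/(e^{\hat\mu}+Z)$.
Since $e^{\hat\mu}/Z\in[1/(3n),3]$, it determines $\ln Z$ within $O(n2^{-cP})$.

Finally, position~$t$ averages the outputs of the cells with the weights~$Z$, together with $v_t$ with the weight $e^{\langle q_t,k_t\rangle}$.
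The error is $O(n2^{p-cP})$, which is below $2^{-p}$ for a large constant~$c$.
We used $O(P^2)$ heads of dimension $O(d)$ and precision $O(P)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

By adding idle layers we may assume that the decoder has exactly $L$ layers.
Let $z_0,\dots,z_L$ be independent and uniform, and put $Y_j=(z_L,\dots,z_{j+1})$ and $N=\kappa A$.
Note that $N\le A\lambda\le n$ and $|D_{j+1}|=\kappa N|D_j|$.

\paragraph{Records and lists.}
For $j=0,\dots,L$ in turn we define a record $R_j$ and, if $j<L$, a list $(z_j^c)_{c\in[N]}$ of substitutes for~$z_j$.
Once the lists $0,\dots,j-1$ exist, each index $\iota=(c_0,\dots,c_{j-1},\gamma)$ in $\mathcal I_j=[N]^j\times[\lambda]^{L+1}$ names a suffix
\[
  \sigma_j(\iota)=\bigl(z_{j-1}^{c_{j-1}},\dots,z_0^{c_0},\gamma\bigr).
\]
The record $R_j$ consists of
\begin{enumerate}
\item the lists $0,\dots,j-1$;
\item for every $\iota\in\mathcal I_j$, the states after layer~$j$ of all tokens of $\sigma_j(\iota)$ on the input $(Y_j,z_j,\sigma_j(\iota))$;
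\item if $j<L$, the summaries of block~$j$ for the heads of layer $j+1$ on an input that begins with $(Y_j,z_j)$.
\end{enumerate}
We draw the $N$ substitutes $z_j^c$ independently, with fresh randomness, from the conditional law of $z_j$ given $(Y_j,R_j)$.
Then $(Y_j,R_j,z_j^c)$ has the same law as $(Y_j,R_j,z_j)$, which has two consequences.
\begin{enumerate}
\item[(P1)] Replacing $z_j$ by any $z_j^c$ leaves items 2 and 3 of the record unchanged.
Indeed, these items are a function of $Y_j$, $z_j$ and item~1.
\item[(P2)] For an independent uniform $\iota\in\mathcal I_j$, the input $(Y_j,z_j,\sigma_j(\iota))$ is a uniform guided tree.
This is clear for $j=0$, and the step from $j$ to $j+1$ replaces $z_j$ by a substitute, which preserves the joint law with $Y_j$ and the earlier lists.
\end{enumerate}

\begin{lemma}[Records are short]
\label{lem:record}
There is $\theta=O(rLS/\kappa)$ such that each $R_j$ takes at most $2^{\theta|D_j|}$ values.
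\end{lemma}

\begin{proof}
In $R_0$ only the summaries vary, and they take $O(S)$ bits.
We describe $R_{j+1}$ given~$R_j$.
The new list takes $O(N|D_j|\log A)$ bits and the new summaries $O(S)$ bits.
By causality, the states of block~$j$ on the input $(Y_j,z_j^c,\sigma_j(\iota))$ do not depend on~$\iota$.
We write down these states after layer $j+1$ for every~$c$, which takes $O(Nr|D_j|LS)$ bits and includes their states after layer~$j$.

The tokens of $\sigma_j(\iota)$ remain.
By (P1) their states after layer~$j$ do not depend on~$c$ and are part of~$R_j$, so we need only their rounded outputs in layer $j+1$.
Call a \emph{slot} a position~$t$ of the suffix together with the part of $\iota$ that it sees.
This part is $(c_i,\dots,c_{j-1})$ for a position in block~$i$, and it is all of $\iota$ for the last position.
Since $N\le A\lambda$, the number of slots is
\[
  \sum_{i<j}r|D_i|N^{j-i}+\lambda^{L+1}N^j\le(Lr+A)|D_j|.
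\]

Fix a slot, a head of layer $j+1$ and an output coordinate.
With the substitute $z_j^c$ the exact output has the form
\[
  \frac{X+X_c}{Z+Z_c}.
\]
Here $X$ and $Z$ are the sums of $e^{\ell_{ts}}v_s$ and of $e^{\ell_{ts}}$ over the keys before block~$j$, and $X_c$ and $Z_c>0$ are the sums over the other keys.
By Proposition~\ref{prop:summary}(a), the data described so far determine all pairs $(X_c,Z_c)$.
By Proposition~\ref{prop:summary}(b) and (P1), the pair $(X,Z)$ is the same for all~$c$.

The $N$ rounded outputs are determined by the signs of $X+X_c-\tau(Z+Z_c)$, where $c\in[N]$ and $\tau$ ranges over the $2^{2p+1}$ midpoints between consecutive numbers of precision~$p$.
These are $m=N2^{2p+1}$ known, non-constant affine functions of the one point $(X,Z)\in\R^2$.
An arrangement of $m$ lines has at most $2m^2+1$ vertices, edges and regions in total.
Naming the one that contains $(X,Z)$ takes $O(p+\log n)$ bits and gives all $N$ outputs.
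A slot therefore costs $O(S)$ bits.

Altogether, $R_{j+1}$ needs $O(NrLS|D_j|)=O(rLS/\kappa)\,|D_{j+1}|$ bits beyond~$R_j$.
The lemma follows because $\sum_{i\le j}|D_i|\le2|D_j|$.
\end{proof}

For a law $\pi$ on a finite set, let $\dist(\pi)$ be its total variation distance from the uniform law.
For $e\in D_j$, let $\pi_{j,e}$ be the conditional law of $z_j(e)$ given $(Y_j,R_j)$.
The table $z_j$ is uniform and independent of~$Y_j$, so conditioning on $(Y_j,R_j)$ lowers its entropy by at most $\theta|D_j|$.
By subadditivity, the entropy of an entry falls by at most $\theta$ on average over~$e$.
Pinsker's and Jensen's inequalities give
\begin{equation}
  \E\avg_{e\in D_j}\dist(\pi_{j,e})\le\sqrt\theta .
  \label{eq:4}
\end{equation}

The suffix $\sigma_j(\iota)$ determines the address $e_j$ of the path.
For fixed lists, let $\xi_j$ be the law of this address when $\iota$ is uniform in~$\mathcal I_j$.

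\begin{lemma}[Addresses are spread out]
\label{lem:spread}
$\E\,\dist(\xi_j)\le j\bigl(\sqrt\theta+\kappa^{-1/2}\bigr)$.
\end{lemma}

\begin{proof}
The law $\xi_0$ is uniform.
Let $\hat\pi_{j,e}$ be the empirical law of the $N$ values $z_j^c(e)$.
The coordinates $c_j$ and $\gamma_{j+1}$ of a uniform index are independent of each other and of~$e_j$, so $\xi_{j+1}(e,a,w)=\xi_j(e)\,\hat\pi_{j,e}(a)/\lambda$.
Replacing first $\xi_j$ and then every $\hat\pi_{j,e}$ by the uniform law gives
\[
  \dist(\xi_{j+1})\le\dist(\xi_j)+\avg_{e\in D_j}\dist(\hat\pi_{j,e}).
\]
Given $(Y_j,R_j)$, the values $z_j^c(e)$ are independent samples from $\pi_{j,e}$.
The expected total variation distance between $\hat\pi_{j,e}$ and $\pi_{j,e}$ is therefore at most $\sum_{a}\sqrt{\pi_{j,e}(a)/N}\le\sqrt{A/N}=\kappa^{-1/2}$.
Now apply \eqref{eq:4}.
\end{proof}

By (P2) we may measure the success probability on $(z_L,\sigma_L(\iota))$ with a uniform $\iota\in\mathcal I_L$.
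The record $R_L$ and the index $\iota$ determine both the result of the decoder and the leaf $e=e_L$, and $Y_L$ is empty.
Given $R_L$ and~$\iota$, the result thus equals $z_L(e)$ with probability at most $\frac12+\dist(\pi_{L,e})$.
Averaging over~$\iota$ draws $e$ from $\xi_L$, so the success probability is at most
\[
  \frac12+\E\avg_{e\in D_L}\dist(\pi_{L,e})+\E\,\dist(\xi_L)
  \le\frac12+(L+1)\bigl(\sqrt\theta+\kappa^{-1/2}\bigr).
\]
Lemma~\ref{lem:record} turns this into the stated bound. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:head}}
\label{app:head}

\paragraph{Constants.}
The assumptions give $\kappa\ge2$ and $|D_L|=\lambda^{L^2+L+1}\le\kappa^{6L^2}\le\sqrt n$.
There is a positive integer $c=c(\alpha)$ such that all $F,F'\in[0,n^{\alpha+1}]$ satisfy
\begin{equation}
  \bigl|F^{1/\alpha}-F'^{1/\alpha}\bigr|\le n^c|F-F'|^{\min(1,1/\alpha)},\qquad
  F\ge F'+\tfrac12\ \Longrightarrow\ F^{1/\alpha}-F'^{1/\alpha}\ge n^{-c}.
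  \label{eq:5}
\end{equation}
For $\alpha\le1$ the first claim follows from the mean value theorem and the second from superadditivity of $F^{1/\alpha}$.
For $\alpha>1$ the first follows from subadditivity and the second from the mean value theorem.
We work with the strength $\beta=n^{c+3}$ and remove it at the end.
Choose $\varepsilon=n^{-O_\alpha(1)}$ with $\beta n^c\varepsilon^{\min(1,1/\alpha)}\le\frac12$, and then an integer $2\le r=O_\alpha(\log n)$ with
\begin{equation}
  8r(2n)^\alpha2^{-r}\le\varepsilon/(2n).
  \label{eq:6}
\end{equation}

\paragraph{Zones and levels.}
Put $\Lambda_L=2$, and for $j<L$ put $\omega_j=r^2A\lambda\Lambda_{j+1}$ and $\Lambda_j=3\omega_j$.
Every address $e\in D_j$ receives the \emph{zone} $[o(e),o(e)+\Lambda_j)$, where
\[
  o(w)=w\Lambda_0\quad(w\in D_0),\qquad o(e,a,w)=o(e)+(a\lambda+w)\Lambda_{j+1}.
\]
Zones of equal depth are disjoint.
The zones of the children of~$e$ fill the \emph{window} $[o(e),o(e)+\omega_j/r^2)$ at the bottom of the zone of~$e$.
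A leaf~$s$ has the level $\psi_s=o(s)+1$, so the levels are odd integers in the lexicographic order of the leaves.
All zones lie in $[0,2|D_L|(3r^2)^L]$.
Since $L\le\sqrt{\log n}$, we have $(3r^2)^L=n^{o(1)}$, so they lie in $[0,n]$ for large~$n$.

\paragraph{Pointers.}
The entry $z_j(e)=a$ has the \emph{cut point} $o(e)+(a+1)\lambda\Lambda_{j+1}$, a positive even integer in the closure of the window.
Since $1-\cos(\pi/r)\ge2/r^2$, there is $\vartheta\in[0,\pi/r]$ such that the cut point equals $o(e)+\omega_j(1-\cos\vartheta)$.
We write the entry as $r$ tokens with the fields
\[
  \phi_i=o(e)+\omega_j\bigl(1-\cos(\vartheta+2\pi i/r)\bigr),\qquad i\in[r].
\]
The field $\phi_0$ is the cut point.
For $i\ge1$ the angle lies in $[\pi/r,2\pi-\pi/r]$, so $\phi_i$ lies above the window.

Consider the contribution $G=\sum_i(\psi_s-\phi_i)_+^\alpha$ of this entry to a leaf~$s$.
\begin{enumerate}
\item Let the address of $s$ begin with $(e,a')$.
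Then $\psi_s$ lies in the window and only $\phi_0$ can contribute.
If $a'\le a$, then $G=0$.
If $a'>a$, then $G\ge1$, and we say that the entry \emph{cuts}~$s$.
\item Let $\psi_s$ lie below the zone of~$e$. Then $G=0$.
\item Let $\psi_s$ lie above the zone of~$e$, so that $y=\psi_s-o(e)-\omega_j$ satisfies $2\omega_j\le y\le n$.
The binomial series gives
\[
  G=y^\alpha\sum_{k\ge0}\binom\alpha k\Bigl(\frac{\omega_j}{y}\Bigr)^k\sum_{i\in[r]}\cos^k(\vartheta+2\pi i/r).
\]
For $k<r$ the inner sum does not depend on~$\vartheta$, because $\cos^k$ is a trigonometric polynomial of degree less than~$r$.
Moreover $|\binom\alpha k|\le2^{\alpha+1}$, since it is at most $\binom{\lceil\alpha\rceil}k$ for $k\le\lceil\alpha\rceil$ and does not increase afterwards.
The terms with $k\ge r$ thus have a total magnitude of at most $4r(2n)^\alpha2^{-r}$.
By \eqref{eq:6}, changing $a$ changes $G$ by at most $\varepsilon/(2n)$.
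\end{enumerate}
These cases are exhaustive, because the level of a leaf lies in the zone of its own ancestor of depth~$j$.

\paragraph{The layout.}
Block~$L$ consists of padding followed by one token per leaf, and block $j<L$ consists of the tokens of its entries.
Without padding there are at most $(r+2)\sqrt n<n$ tokens, so padding brings the length to~$n$.
All increments vanish.
All tokens outside the pointer blocks have the field~$n$, so they dip below no leaf, and all tokens other than leaves have the level~$0$.
We round the fields to a precision $O_\alpha(\log n)$ that changes each term $(\psi_s-\phi_u)_+^\alpha$ by at most $\varepsilon/(2n)$, which is possible because this term is H\"older continuous with a constant polynomial in~$n$.

Let $F_s=\sum_{u>s}(\psi_s-\phi_u)_+^\alpha$ for a leaf~$s$.
Let $F_s^0$ be the total contribution of the entries in case~3, before rounding, when all pointers are zero.
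This number does not depend on the guided tree.
Every pointer token comes after every leaf, and there are fewer than $n$ entries.
Hence $|F_s-F_s^0|\le\varepsilon$ if no entry cuts~$s$, and $F_s\ge F_s^0+1-\varepsilon$ otherwise.
By \eqref{eq:5}, the excess penalty $E_s=\beta\bigl(F_s^{1/\alpha}-(F_s^0)^{1/\alpha}\bigr)$ satisfies
\[
  |E_s|\le\tfrac12\quad\text{if $s$ is not cut},\qquad E_s\ge n^3\quad\text{if $s$ is cut}.
\]

Read the guide as an integer $\bar\gamma<\lambda^{L+1}$, and read the $L+1$ guide digits in the address of leaf~$s$ in the same way as an integer~$\bar\gamma_s$.
The last token has the query $(\bar\gamma,1)$.
Leaf~$s$ has the value $(z_L(s),0)$ and the key
\[
  k_s=\Bigl(2n^3\bar\gamma_s,\ -n^3\bar\gamma_s^2+n\psi_s+\beta(F_s^0)^{1/\alpha}\Bigr),
\]
rounded to the nearest integers.
All other queries, keys and values vanish.
Each block depends only on its own table, as a layout requires.

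\paragraph{The output.}
At the last token, every position other than a leaf has a logit of at most~$0$.
Up to an error of $\frac12$, leaf~$s$ has the logit
\[
  n^3\bar\gamma^2-n^3(\bar\gamma-\bar\gamma_s)^2+n\psi_s-E_s .
\]
The leaf $s^\ast=e_L$ agrees with the guide and is not cut, so its logit is at least $n^3\bar\gamma^2+n\psi_{s^\ast}-1\ge n-1$.
A leaf that is cut or disagrees with the guide has a logit of at most $n^3\bar\gamma^2-n^3+n^2+1$.
Any remaining leaf first leaves the path at a pointer digit, and this digit is smaller than that of the path because the leaf is not cut.
Its level is therefore at most $\psi_{s^\ast}-2$.
In all cases $s^\ast$ leads by at least $n-1$.
The other positions have a total weight of at most $ne^{1-n}\le1/n$, so the first output coordinate is within $1/n$ of $z_L(e_L)$.

Multiplying all fields and levels by the integer $\beta$ gives the same logits with strength~$1$, and all numbers still have precision $O_\alpha(\log n)$. \hfill$\square$

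\subsection{Proof of Proposition~\ref{prop:published}}

As in the proof of Theorem~\ref{thm:main}(b), it suffices to give a layout with $O(\log n)$ tokens per pointer on which the layer returns the answer within $1/n$.
We keep the parameters and the order of tokens of Appendix~\ref{app:head} with $\alpha=1$.
Vectors that we do not specify vanish.

(a)~Use the layout of Appendix~\ref{app:head} for the head that reads the answer, and give the selection head $q'_u=(1,-\phi_u)$ and $k'_s=(\psi_s,1)$.
The first token is padding and the last token dips below no leaf.
Every leaf thus has the same logit as under the $1$-head, and the other logits are still at most~$0$.

(b)~Write all digits of an address in binary, which takes $O(\log n)$ bits, and let both keys of a leaf consist of these bits and a constant~$1$.
The Hamming distance $\Ham$ from a fixed string is an affine function of these bits.
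Put $T=\lceil2\ln n\rceil$.
Write the entry $z_j(e)=a$ as one token, whose selection score for a leaf with an address that begins with $(e',a')\in D_j\times[A]$ is
\[
  T\bigl(\Ham(a,a')-\lceil\log n\rceil\Ham(e,e')\bigr).
\]
This score is at least $T$ if $e'=e$ and $a'\ne a$, and it is at most $0$ otherwise.
In the other head, leaf~$s$ has the value $z_L(s)$, and the last token gives it the score $T(1-\Ham(\gamma,\gamma^s))$, where $\gamma^s$ are the guide digits of~$s$.
The end of the path then has the logit~$T$, every other position has a logit of at most~$0$, and $ne^{-T}\le1/n$.
All coordinates are integers of magnitude $O(\log^3n)$.

(c)~Take $\beta_0=1$ and the zones and levels of Appendix~\ref{app:head} before the final rescaling.
Give leaf~$s$ the interaction key $(\psi_s^2,\psi_s)$.
For an entry, let $l$ be its cut point and $m\ge l$ the upper end of its window, and write it as one token with the interaction query $(1,-l-m)/(lm)$.
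Then
\[
  \langle q'_u,k'_s\rangle+\beta_0=\frac{(\psi_s-l)(\psi_s-m)}{lm},
\]
which is negative exactly when the entry cuts~$s$.
Its magnitude is at least $n^{-2}$, because $\psi_s$ is odd while $l$ and $m$ are even, so rounding the query to precision $O(\log n)$ preserves the sign.
DCP thus removes exactly the cut leaves.
With the queries, keys and values of Appendix~\ref{app:head}, but without the term $\beta(F_s^0)^{1/\alpha}$, the leaf $e_L$ again leads every remaining position by at least $n-1$. \hfill$\square$

\end{document}
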